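# Work Efficient Parallel Semisorting with Superexponentially Small Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

The known parallel semisorts with linear work and polylogarithmic depth are randomized, and they exceed their bounds with some probability. This probability is $n^{-\Omega(1)}$ for the recent $O(\log^5 n)$-depth algorithm of Hutton and Melrod. For the classical algorithm of Bast and Hagerup it is $2^{-n^{\delta}}$, with a constant $\delta>0$. We reduce it to $(\log n)^{-n}$ for keys of $O(\log n)$ bits.

First, we give a semisort for such keys that has $O(\log n/\log\log n)$ depth and $O(n^{1+\varepsilon})$ space in every execution, in the work-depth model with arbitrary forking and concurrent writes. For every $k\ge1$, its work is $O(kn)$ except with probability $(\log n)^{-kn}$. More generally, depth $O(D)$ gives probability $D^{-kn}$ whenever $\log n/\log\log n\le D\le n$. For keys in $[n]$ the output is sorted, and linear space suffices once $D\ge\log^4 n$.

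Second, we prove a lower bound for *key-local* algorithms, in which records communicate only with records of the same key. At polylogarithmic depth, such an algorithm performs at least $kn$ work with probability $(\log n)^{-O(kn)}$ on some input, for all $k\ge 1$ up to a constant fraction of $\log\log n$. A key-local version of our algorithm matches this bound.

## 1 Introduction

A randomized parallel algorithm is usually considered work efficient if it matches the sequential running time in expectation or with high probability (*whp*). A deterministic algorithm would be preferable, but for some basic primitives none is known. In such cases one can ask how close to zero the probability of a costly execution can be brought. Kuszmaul [16] studied this question for hash tables. We study it for grouping records in parallel.

**Semisorting.** A semisort rearranges $n$ records so that each key occupies one interval of the output. Gu, Shun, Sun, and Blelloch [10] obtain $O(n)$ expected work and $O(\log n)$ depth *whp*, building on the integer sort of Rajasekaran and Reif [18]. The main theorem of Hutton and Melrod [12] strengthens the work bound to $O(n)$ *whp*, at depth $O(\log^5 n)$.

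The earlier PRAM literature contains stronger guarantees. For keys in $[n]$, Bast and Hagerup [3] semisort into a padded array in $O(\log^* n)$ time, and sort without padding in $O(\log n/\log\log n)$ time. Both algorithms use linear work and space, and fail with probability $2^{-n^\delta}$ for some constant $\delta>0$. Parallel hashing [2] reduces other keys to this range. To our knowledge, no earlier semisort with linear work and polylogarithmic depth has failure probability $2^{-\Omega(n)}$.

**Deterministic algorithms.** Bhatt et al. [5] sort polynomially bounded integers with $O(n\log\log n)$ work, $O(\log n/\log\log n)$ depth, and $O(n^{1+\varepsilon})$ space. Removing the factor $\log\log n$ remains open even for keys in $[n]$; see Ghaffari and Jiang [8]. The depth cannot be improved on a CRCW PRAM with polynomially many processors, because semisorting $n$ bits reveals their parity [4].

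**Our contributions.** We give a semisort that is always correct and has the worst-case bounds of Bhatt et al., but whose work is linear except with probability $(\log n)^{-n}=2^{-n\log\log n}$. A second setting of its parameters uses linear space for keys in $[n]$. Table 1 compares the bounds.

| Algorithm | Keys | Depth | Space | Failure probability |
|---|---|---|---|---|
| Hutton–Melrod [12] | hashed | $O(\log^5 n)$ | $O(n)$ | $n^{-\Omega(1)}$ |
| Bast–Hagerup [3] | $[n]$ | $O(\log n/\log\log n)$ | $O(n)$ | $2^{-n^{\delta}}$ |
| **Theorem 3.1** | $[n^{O(1)}]$ | $O(\log n/\log\log n)$ | $O(n^{1+\varepsilon})$ | $2^{-n\log\log n}$ |
| **Theorem 3.2** | $[n]$ | $O(\log^4 n)$ | $O(n)$ | $2^{-n\log\log n}$ |
| **Corollary 3.2** | $[n^{O(1)}]$ | $O(\log^4 n)$ | $O(n)$ | $2^{-n^{1-\varepsilon}}$ |

*Table 1: Semisorts with $O(n)$ work. Here $\varepsilon>0$ is any constant. In the last three rows, only the work bound can fail.*

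We also show that the tail of our work bound is optimal among key-local algorithms, up to constant factors in the exponent (Theorem 4.1). The lower bound does not cover algorithms that exchange information between keys. Our algorithms are not stable, and we do not obtain the smallest depth and linear space at the same time.

## 2 Preliminaries

Logarithms are binary and $n$ is sufficiently large. We write $\lceil z\rceil_2$ for the least power of two that is at least $z$, and set $h:=2\lceil\log\log n\rceil+2$.

### 2.1 Model and primitives

As in [12], we measure work and depth in a shared-memory model where a thread can fork any number of children and wait for them. Words have $\Theta(\log n)$ bits, and drawing a random word takes unit time. When several threads write to one cell, an arbitrary one wins. The winner may depend on the entire past, but not on random words that have yet to be drawn. Space means the size of the address range. Cells are initialized only when needed, so space can exceed work.

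We use the following deterministic primitives on $m\le n$ items.

- **Scan and filter.** Prefix sums of $O(\log n)$-bit integers, and hence filters, take $O(m)$ work and space and $O(\log n/\log\log n)$ depth [7].
- **Small-range sort.** Keys in $[\rho]$ can be sorted with $O(m+\rho)$ work and space and $O(\rho+\log m)$ depth; see [13, Lemma 2.1].
- **Integer sort.** For any fixed $\varepsilon>0$, keys in $[n]$ can be sorted with $O(m\log\log n)$ work, $O(\log n/\log\log n)$ depth, and $O(mn^\varepsilon)$ space [5].
- **Comparison sort.** Merge sort takes $O(m\log m)$ work, $O(\log m)$ depth, and $O(m)$ space [6].
- **Approximate sum.** For $m$ nonnegative $O(\log m)$-bit integers with sum $\sigma$, a value in $[\sigma,(1+1/\log m)\sigma]$ can be computed with $O(m^2)$ work and space and $O(1)$ depth. The value depends only on the input array. See [9, Theorem 4.2] and [14, Proposition 2.6].
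- **Allocation.** Given $m$ requested lengths, disjoint intervals of these lengths can be assigned within a segment proportional to their sum. This takes $O(m)$ work and $O((\log\log n)^3)$ depth [11].

### 2.2 Concentration bounds

Most of our estimates use the following union bound.

**Lemma 2.1.** *Let $m_1,\dots,m_r$ be positive integers with sum $m$, and let $p\le1$. Suppose events $E_1,\dots,E_r$ are revealed in order, and $E_i$ has probability at most $p^{m_i}$ given any outcome of the earlier events. Then*
$$\Pr\Big[\sum_{i:\,E_i\text{ occurs}}m_i\ge y\Big]\le 2^m p^{y}.$$

*Proof.* For a fixed index set of total weight at least $y$, all its events occur with probability at most $p^y$. There are at most $2^r\le2^m$ such sets. ∎

We also use McDiarmid's inequality [17]. If $f$ is a function of at most $m$ independent variables, and changing one variable changes $f$ by at most $d$, then $\Pr[f>\mathbf Ef+y]\le\exp(-2y^2/(md^2))$.

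### 2.3 Placement with ticks

A *table* is an array of cells, each with a counter. To *drop* a set of records into a table using $q$ *ticks*, each record independently chooses a uniform cell and a uniform tick in $[q]$. The ticks are processed in order. At its tick, a record writes its index to its cell. The winner is *accepted*: it increments the counter and takes the new value as its *rank* in that cell.

This is the usual random placement [18], with time as an extra coordinate. Exactly one record is accepted for each chosen (cell, tick) pair. The final counters therefore do not depend on who wins the writes.

### 2.4 The density problem

We need to recognize that many cells of a table are marked, without scanning the table when few are. We use a standard doubly logarithmic tree and prune its sparse nodes.

**Lemma 2.2.** *Let $a\in[2,n]$ be a power of two and let $\lambda\ge1$. Suppose $\phi$ of $a$ cells are marked, with one thread at each marked cell. There is a deterministic procedure that passes if $\phi\ge a/\lambda$, and passes only if $\phi\ge a/(6\lambda)$. It uses $O(1+\phi\lambda h^2)$ work, $O(h^2)$ depth, and $O(a)$ space. Its verdict depends only on the set of marked cells.*

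*Proof.* Put $B_0=1$ and $B_{i+1}=\min(a,f_iB_i)$, where $f_i$ is the least power of two exceeding $\sqrt{B_i}$. The sequence reaches $a$ within $h$ steps. The aligned blocks of $B_i$ cells form level $i$ of a tree. Give each marked cell the value 1.

Process the levels from the bottom. At level $i$, discard each block whose value is below $B_i/(2\lambda h)$. The remaining blocks elect one thread per parent by a concurrent write. That thread has an array of $f_i$ entries cleared, and the remaining children enter their values in it. The value of the parent is the sum of this array, overestimated by a factor of at most $1+1/h$. For this we add exactly, in depth $O(h)$, if $f_i\le2^h$, and use an approximate sum otherwise. A block with no remaining child has value 0 and is not visited. The procedure passes if the root has value at least $a/(2\lambda)$.

The value of a block is at most $(1+1/h)^h<3$ times its number of marks. Thus the summands have $O(\log f_i)$ bits, and passing implies $\phi\ge a/(6\lambda)$. Conversely, the value of a block is at least the number of its marks not yet discarded. Each level discards at most $a/(2\lambda h)$ marks, so the root has value at least $\phi-a/(2\lambda)$.

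A visited parent costs $O(f_i^2)=O(B_i)$ work and contains at least $B_i/(6\lambda h)$ marks. Each level therefore costs $O(\phi\lambda h)$ work and $O(h)$ depth. Reserving $O(B_i)$ words for every possible parent takes $O(a)$ space, which the next level reuses. ∎

## 3 Semisort

### 3.1 Overview

#### 3.1.1 The sampling framework

The algorithms of [10, 12, 18] take a sample, use it to allocate an array for each key or bucket, and place the records at random positions in these arrays. Neither random step has the reliability we want. A sample of rate $p\le 1/2$ is empty with probability at least $e^{-2pn}$. A probe into an array of constant load fails with constant probability, whereas we need probability $(\log n)^{-\Omega(1)}$ per record.

#### 3.1.2 Our approach

Suppose that deterministic sorting costs $O(L)$ work per item. We gather records of equal key into *bundles*, so that only $O(n/L)$ bundles and loose records need to be sorted. Each key has a table, initially with one cell, and a bundle consists of the records accepted by one cell. Using many ticks makes collisions rare without enlarging the table. The difficulty is to find the right table size, which we do in two steps.

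**Step 1.** The records are divided into random batches, and each batch tests whether the table should grow. A test can pass only if the key has enough records to pay for the larger table. Every record of the batch takes part. When the table is much too small, the test can therefore fail only if all of these records choose from a small fraction of the available (cell, tick) pairs.

**Step 2.** Doubling alone can spend $\log n$ batches on growth, which is too many for sublogarithmic depth. Each batch therefore tests two growth factors, $2$ and $2^J$, in the manner of a jump search. We show that all but $O(J+(\log n)/J)$ of the batches spent on growth have small total size, whatever the batch sizes are. Taking $J\approx\sqrt{\log n}$ leaves room for many more batches than this.

Together, the two steps show that a round fails to halve the $m$ unplaced records of a key with probability $(\log n)^{-\Omega(m)}$. This holds for every $m\ge1$, so frequent and rare keys need no separate treatment.

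#### 3.1.3 Results and organization

**Theorem 3.1.** *Fix $c\ge1$ and $\varepsilon>0$. There are a constant $C$ and a randomized algorithm that, given $n$ records with keys in $[n^c]$ and a parameter $\log n/\log\log n\le D\le n$, always outputs a semisort. Every execution has $O(D)$ depth, $O(n^{1+\varepsilon})$ space, and work $W=O(n\log\log n)$. For every input and every $k\ge1$,*
$$\Pr[W>Ckn]\le D^{-kn}.\tag{3.1}$$

Since $D\ge\sqrt{\log n}$, doubling $C$ gives the bound $(\log n)^{-kn}$ already at the smallest depth.

**Theorem 3.2.** *For keys in $[n]$ and $\log^4n\le D\le n$, there is an always correct semisort that satisfies (3.1) and has $O(D)$ depth and $O(n)$ space in every execution.*

Section 3.2.1 describes one algorithm for both theorems. Section 3.2.2 analyzes the tests, and Section 3.2.3 analyzes a round. Section 3.2.4 derives the tail bound and completes the proofs.

### 3.2 Algorithm

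#### 3.2.1 Parameters and notation

Theorem 3.1 uses the *fast setting*, with $L=h$ and $J=\lceil\sqrt{\log n}\rceil$. Theorem 3.2 uses the *compact setting*, with $L=\lceil\log n\rceil$ and $J=1$. The remaining parameters are in Table 2.

| Symbol | Value | Meaning |
|---|---|---|
| $\lambda$ | $\lceil\max(2^{64},D^{1/20})\rceil_2$ | reliability parameter |
| $F$ | $\lceil6\lambda Lh^2\rceil_2$ | count at which a test cell is full |
| $Q$ | $\lambda F$ | ticks in a test |
| $P$ | $2\lambda Q$ | ticks in a placement |
| $G$ | $\lceil(\log n)/J\rceil+J+3$ | allowance of batches for growth |
| $R$ | $\lceil\lambda G\rceil_2$ | batches in a round |
| $T$ | $LRP$ | total number of placement ticks |
| $s_x$, $a_x$ | | multiplicity and current table size of key $x$ |

*Table 2: Notation for Section 3.*

We have $T=O(\lambda^4L^2h^2G)$. This is $O(D^{1/5}h^4\sqrt{\log n})$ in the fast setting and $O(D^{1/5}h^2\log^3n)$ in the compact setting. In both cases,
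$$T=O(D).\tag{3.2}$$

**Algorithm 1: Semisort by bundling**

**Input:** An array of $n$ records with keys in $[n^c]$.
**Output:** The records in semisorted order.

1. **Naming.** Skip this step if the keys lie in $[n]$. Otherwise write each key as $O(1)$ digits in base $\beta=\lceil n^\varepsilon\rceil$, and give all records the name 1. For each digit in turn, every record writes its index to entry (name, digit) of an $n\times\beta$ array and adopts the winning index as its new name. Use the final names as keys.

2. **Bundling.** Give each key $x$ a table with $a_x=1$ cell, with counter 0. Make all records *active*. Perform $L$ rounds. In a round, every active record chooses a uniform batch in $[R]$, and the batches are processed in order. For each key $x$ present in the current batch, its records in that batch do the following.

   (a) **Placement.** They are dropped into the current table of $x$ using $P$ ticks. Those accepted join the bundle of their cell and are inactive in later rounds.

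   (b) **Tests.** For each $a'\in\{2a_x,2^Ja_x\}$ with $a'\le n$, all of them, accepted or not, are dropped into a scratch table of $a'$ cells using $Q$ ticks. Each record first clears the counter of its chosen cell. A cell is *full* if its counter reaches $F$. The test of $a'$ applies Lemma 2.2 to the full cells.

   (c) **Growth.** If a test passes, $a_x$ becomes the largest size that passed, and $x$ receives a new table of this size with zero counters. Its earlier tables and bundles are kept.

3. **Deterministic sorting.** Form one item for each nonempty bundle in a table of size greater than 1, with weight equal to the size of the bundle. Form one item of weight 1 for each record that is still active. Sort the items by key, using integer sort in the fast setting and comparison sort in the compact setting.

4. **Output.** Scan the weights to find the total for each key and the offset of each item within its key. Adding the counter of the initial cell of $x$ gives $s_x$. A scan over $s_1,\dots,s_n$ assigns an interval to each key. This interval receives the bundle of the initial cell, followed by the items. Each record computes its position from its offset and its rank in its bundle.

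Step 1 is the standard naming technique for concurrent writes; see [1]. By induction, two records share a name exactly when their processed digits agree. After Step 2, each record either is active or belongs to exactly one bundle. The output is therefore correct for all random choices.

#### 3.2.2 Test and allocation guarantees

**Lemma 3.1.** *Consider a test of size $a'$ performed by $m\ge1$ records.*

1. *If it passes, then $m\ge La'$.*
2. *If $m\ge Qa'$, then it fails with probability at most $(4/\lambda)^m$.*
3. *Its call to Lemma 2.2 takes $O(m)$ work.*

*Proof.* Let $\phi$ be the number of full cells, so that $m\ge F\phi$. Passing implies $m\ge Fa'/(6\lambda)\ge La'$. The work of the call is $O(1+\lambda h^2m/F)=O(m)$.

If the test fails, then $\phi<a'/\lambda$. A full cell accounts for at most $Q$ chosen (cell, tick) pairs, and any other cell for fewer than $F$. The number of chosen pairs is thus at most $Q\phi+Fa'\le(2/\lambda)Qa'$. All $m$ choices fall in a given set of at most this size with probability at most $(2/\lambda)^m$. When $m\ge Qa'$, there are at most $2^{Qa'}\le2^m$ such sets. ∎

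The table sizes of a key $x$ are distinct powers of two. By part 1, each size greater than 1 is at most $s_x/L$. Summing over the keys gives the following.

**Lemma 3.2.** *In every execution, the tables created in Step 2(c) have at most $2n/L$ cells in total.*

#### 3.2.3 Analysis of one round

Call a round *bad* for a key if more than half of that key's active records remain active after it.

**Lemma 3.3.** *Condition on any history up to the start of a round. The round is bad for a key with $m\ge1$ active records with probability at most $\lambda^{-m/16}$. These events are independent for different keys.*

*Proof.* The counters, test verdicts, and table sizes of a key are determined by its state at the start of the round and by the random choices of its own records. They do not depend on the winners of writes. This proves independence.

Fix the key, and let $m_b$ be the number of its records in batch $b$. Call the batch *crowded* if $m_b\ge2Qa$, where $a$ is the table size when the batch begins. A crowded batch is *missed* if a test of some size $a'$ with $m_b\ge Qa'$ fails. Otherwise it is *detected*. Such a size satisfies $a'\le n$, so its test is never skipped. We bound the contributions of the three kinds of batches.

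*Batches that are not crowded.* Fix the assignment to batches. Reveal the remaining choices batch by batch, and within a placement record by record. The number of rejected records equals the number that repeat an earlier (cell, tick) pair of the same placement. In a batch that is not crowded, a record does so with conditional probability at most $m_b/(aP)\le1/\lambda$. By Lemma 2.1, these batches reject at least $m/8$ records with probability at most $2^m\lambda^{-m/8}$.

*Missed batches.* Again fix the assignment. Given the earlier batches, a nonempty batch is missed with probability at most $2(4/\lambda)^{m_b}\le(8/\lambda)^{m_b}$, by Lemma 3.1. By Lemma 2.1, missed batches hold at least $m/8$ records with probability at most
$$2^m(8/\lambda)^{m/8}\le4^m\lambda^{-m/8}.$$

*Detected batches.* We claim that, after at most $G$ of these are removed, the rest hold at most $m/8$ records. A detected batch with $m_b\ge2^JQa$ multiplies the table size by $2^J$. There are at most $(\log n)/J$ such batches, and we remove them.

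Every other detected batch satisfies $2Qa\le m_b<2^JQa$ and at least doubles the table size. Number these batches $j=0,1,\dots$ from last to first, and let $a^{(j)}$ be the table size at the start of batch $j$. Then
$$a^{(j)}\le2^{-j}a^{(0)}\le2^{-j}\frac{m}{2Q},$$
so batch $j$ holds fewer than $2^{J-1-j}m$ records. The batches with $j\ge J+3$ hold at most $m/8$ records together. Removing those with $j<J+3$ proves the claim.

Suppose now that the detected batches hold at least $m/4$ records. Then the removed batches hold at least $m/8$. Each has at least $2Q$ records, so there are at most $\min(G,m/(2Q))$ of them. Since $\log(R+1)\le2Q$, the number of sets of at most this many batches is at most $(R+1)^{m/(2Q)}\le2^m$. Each record independently chooses a batch in a given such set with probability at most $G/R\le1/\lambda$. By Lemma 2.1 and a union bound, this case has probability at most $4^m\lambda^{-m/8}$.

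If none of the three events occurs, fewer than $m/8+m/8+m/4=m/2$ records remain active. Since $\lambda^{1/16}\ge16$, the round is bad with probability at most $3\cdot4^m\lambda^{-m/8}\le\lambda^{-m/16}$. ∎

#### 3.2.4 Tail analysis and overall work bound

Let $N$ be the sum, over all rounds, of the number of records active at the start of the round.

**Lemma 3.4.** *For every $z\ge0$, we have $\Pr[N\ge3n+z]\le\lambda^{-z/32}$.*

*Proof.* Let $Z$ be the part of $N$ contributed by bad (round, key) pairs. In any other pair, at least half of the active records are accepted. Each record is accepted into a bundle at most once, so $N\le2n+Z$.

To a pair with $m\ge1$ active records, assign the factor $2^{-m}\lambda^{m/16}$ if it is bad and $2^{-m}$ otherwise. By Lemma 3.3, the factors of one round are independent given the earlier rounds, and each has conditional expectation at most $2\cdot2^{-m}\le1$. The product of all factors therefore satisfies
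$$\mathbf E\big[2^{-N}\lambda^{Z/16}\big]\le1.$$
Using $N\le2n+Z$ and $\lambda^{1/32}\ge4$, we obtain
$$\mathbf E\big[\lambda^{Z/32}\big]\le\mathbf E\big[2^{-Z}\lambda^{Z/16}\big]\le4^n\le\lambda^{n/32}.$$
If $N\ge3n+z$, then $Z\ge n+z$. Markov's inequality finishes the proof. ∎

It remains to check that a record does no work while it waits for its batch and tick.

**Lemma 3.5.** *Step 2 can be implemented with $O(n+N)$ work, $O(T)$ depth, and $O(2^Jn)$ space.*

*Proof.* Divide the input into $\lceil n/T\rceil$ chunks of at most $T$ records. At the start of a round, each chunk filters its list of active records and sorts it by batch. Before each drop, it sorts its records in the current batch by tick. Both sorts are small-range sorts. At each tick, one thread per chunk forks a thread for each record that is due.

This costs $O(1)$ work per active record per round. In addition, a chunk spends $O(R)$ work per round and $O(P)$ work per batch, which is $O(T)$ in all. Over all chunks this overhead is $O(n+T)=O(n)$, by (3.2).

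In each batch, the records of a key elect one thread to maintain that key's state. The density procedures run level by level for all keys at once, and the record of rank $F$ represents a full cell. They cost $O(N)$ work in total by Lemma 3.1. Clearing the new tables costs $O(n)$ by Lemma 3.2.

A key that receives a table of size $a$ requests $O(2^Ja)$ words, enough for the table and its future tests. Each chunk adds up the requests of its records in the batch. The chunk totals are then served by the allocation primitive in the fast setting, and by a scan in the compact setting. This costs $O(1)$ work per chunk and per record in the batch. By Lemma 3.2, the total space is $O(2^Jn)$.

A batch has depth $O(P+h^3+\log T)$, plus $O(\log n)$ for the scan in the compact setting. Both bounds are $O(P)$, since $P\ge\lambda Lh^2$. There are $LR$ batches, so the depth is $O(T)$. ∎

*Proof of Theorems 3.1 and 3.2.* Correctness was shown in Section 3.2.1.

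*Work.* Steps 1 and 4, and the filter that forms the items, take $O(n)$ work. Step 2 takes $O(n+N)$. By Lemma 3.2, at most $2n/L$ items are bundles. A record that is still active has contributed $L$ to $N$, so there are at most $N/L$ other items. Sorting costs $O(L)$ per item in either setting. Hence $W=O(n+N)$ in every execution.

Lemma 3.4 with $z=640kn$ gives
$$\Pr[N\ge643kn]\le\lambda^{-20kn}\le D^{-kn},$$
which proves (3.1). Also $N\le Ln$, so the fast setting always has $W=O(n\log\log n)$.

*Depth.* Step 1 has constant depth, and Step 2 has depth $O(T)=O(D)$. Steps 3 and 4 have depth $O(\log n/\log\log n)$ in the fast setting and $O(\log n)$ in the compact setting.

*Space.* In the fast setting, $2^J=n^{o(1)}$, and Steps 1 and 3 use $O(n^{1+\varepsilon})$ space. In the compact setting, Step 1 is skipped, $J=1$, and merge sort uses linear space. ∎

### 3.3 Application: integer sorting

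For keys in $[n]$, no naming takes place, and Step 4 lays out the intervals in increasing order of key.

**Corollary 3.1.** *Records with keys in $[n]$ can be sorted, not necessarily stably, with $O(n)$ work except with probability $(\log n)^{-n}$. The worst-case depth can be $O(\log n/\log\log n)$ with $O(n^{1+\varepsilon})$ space, or $O(\log^4n)$ with $O(n)$ space.*

### 3.4 Application: larger keys in linear space

In the compact setting, only naming would require superlinear space. We can compress its array by shifting the rows at random, at the price of a weaker tail. Row displacement is due to Tarjan and Yao [19], and Kuszmaul [16] uses random shifts to obtain very small failure probabilities.

**Corollary 3.2.** *For fixed $c\ge1$ and $0<\varepsilon<1$, records with keys in $[n^c]$ can be semisorted with $O(n)$ space and $O(\log^4n)$ depth, using $O(n)$ work except with probability $2^{-n^{1-\varepsilon}}$.*

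*Proof.* Use digits in base $\beta=\lceil n^{\varepsilon/5}\rceil$. By Theorem 3.2, it suffices to implement one iteration of naming, which selects a representative record for each pair (name, digit).

Sort by name using the linear-space form of Corollary 3.1. Each name with at least $\beta$ records receives its own row of $\beta$ cells and proceeds as in Step 1. These rows occupy at most $n$ cells. All other records are *pending*.

Let $M=\lceil8n\rceil_2$, and repeat the following $\lceil\log\log n\rceil$ times. Each name $y$ with pending records draws a uniform shift $r_y\in\mathbb Z_M$. A pending record with pair $(y,b)$ writes its index to cell $(r_y+b)\bmod M$. If the winner has the same pair, the record adopts the winner as its representative and is filtered out. After the last repetition, merge sort the remaining records by pair.

Consider a repetition with $m$ pending records, and let $f$ count those whose pair shares its cell with another pair. Only these can remain pending, and $\mathbf Ef\le m/8$. Changing one shift moves fewer than $\beta$ records and affects fewer than $2\beta$ cells. In each such cell it changes the status of at most one other pair, which has fewer than $\beta$ records. Thus $f$ changes by at most $3\beta^2$, and McDiarmid's inequality gives
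$$\Pr[f>m/2]\le\exp\big(-m/(32\beta^4)\big).$$
Except with probability $\exp(-\Omega(n^{1-4\varepsilon/5}/\log n))$, every repetition with $m\ge n/\log n$ halves $m$. The repetitions and the merge sort then take $O(n)$ work. A union bound over the $O(1)$ digits and sorts completes the proof. ∎

Longer keys that can be hashed and compared in constant time reduce to this case. Apply a universal hash into $[n^{c+2}]$, semisort the hash values, and compare neighbors to detect a collision. A collision has probability at most $n^{-c}$, and we then use merge sort. This recovers the guarantee of [12] in linear space, with worst-case depth $O(\log^4n)$.

## 4 A Lower Bound for Key-Local Algorithms

Apart from scheduling and allocation, the bundling step treats each key in isolation. We show that algorithms of this kind cannot have a substantially better tail than (3.1).

### 4.1 Key-local algorithms

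**Definition 4.1.** A *key-local algorithm with $D$ steps* has one agent for each record, and a separate shared memory with fixed initial contents for each key in $[n]$. An agent may write any set of cells in its key's memory in odd steps, and read any set of them in even steps. In a write conflict the smallest index wins. The actions of an agent are arbitrary functions of $n$, its index, its key, a global random string, and the values it read in earlier steps. At the end, the $s$ agents of each key must output $1,\dots,s$ in some order, for every random string. The *cost* is the total number of cell accesses.

The outputs are the positions of the records within their groups. Waiting, local computation, and space are free. Since an agent may make many accesses in one step, it can simulate the threads that it forks.

**Theorem 4.1.** *Let $D\ge\log n/\log\log n$, and let $k$ be an integer with $1\le k\le\frac14\log\frac{\log n}{\log D}-2$. Every key-local algorithm with $D$ steps has an input on which*
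$$\Pr[\mathrm{cost}\ge kn]\ge D^{-64kn}.$$

For $\log^4n\le D\le n$, the compact setting gives a key-local algorithm with $O(D)$ steps that satisfies (3.1). Step 2 is key-local once chunks and allocation are omitted. To replace Steps 3 and 4, let one record of each item climb a binary tree with leaves $[n]$, stored in its key's memory and initially zero. It starts at its own index. At each level it writes the weight of its subtree and reads the weight of the sibling. The weights of the left siblings add up to its offset. This costs $O(\log n)=O(L)$ per item, as before.

For $D\ge\log^4 n$ and $k$ in the range of Theorem 4.1, the best key-local tail at cost $\Theta(kn)$ is therefore $D^{-\Theta(kn)}$.

### 4.2 Constructing costly groups

Put $t=4k$ and $K=D^4$. The hypotheses of the theorem imply
$$(n/2)^{2^{-t}}\ge4K^4,\qquad 8D\max\{t^2,\,2t+1,\,\log n+1\}\le K.\tag{4.1}$$
Fix the random string and a key. For $S\subseteq[n]$, let $\mathrm{cost}(S)$ be the number of accesses made by the agents in $S$ when exactly these agents have the key.

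We construct a costly set by keeping most agents invisible to one another. This technique comes from the lower bound of Kim and Anderson for adaptive mutual exclusion [15]. A tail bound needs many costly sets, so we randomize the construction and show that no single outcome is likely.

**Lemma 4.1.** *For every $V\subseteq[n]$ with $|V|\ge n/2$, there is a random set $S\subseteq V$ that always satisfies $|S|\ge\log n$ and $\mathrm{cost}(S)\ge t|S|/2$, and such that every set $S_0\subseteq V$ of size $s$ satisfies*
$$\Pr[S=S_0]\le K^{3ts}\Big/\binom{|V|}{s}.$$

*Proof.* Number the accesses of each agent chronologically, using a fixed order within a step. Whether an agent has a $j$th access, and its step and cell, are determined by the results of its first $j-1$ accesses.

We maintain a set $X$ of *exposed* agents and a set $U$ of *hidden* agents, initially $X=\emptyset$ and $U=V$. There are at most $t$ phases. Phase $j$ selects a step $\tau_j\ge\tau_{j-1}$, where $\tau_0=0$. The *partial run* after phase $j$ executes $X\cup U$ through step $\tau_j$, stopping each hidden agent after $j$ accesses.

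A write by a hidden agent is *masked* if an exposed agent of smaller index writes the same cell in the same step. A hidden agent *taints* a cell from the time it makes an unmasked write to it. The partial run satisfies three invariants.

1. For $i\le j$, every hidden agent makes its $i$th access in step $\tau_i$.
2. For each cell and each $i\le j$, at most one hidden agent taints the cell with its $i$th access.
3. No agent reads a cell tainted by another agent.

Masked writes never win. By invariant 3 and induction on the steps, deleting hidden agents changes no value read by a remaining agent. Deletions therefore preserve all three invariants.

*A phase.* Let $g=|U|/(|X|+1)$ at the start of phase $j$. Set $\mu_j=1$ unless it is changed in (e).

(a) Delete the hidden agents that have no $j$th access. Their outputs are already determined. Any two of them, run together with $X$, must output different numbers in $[|X|+2]$. Hence at most $|X|+2$ agents are deleted.

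(b) Let $\tau_j$ be the most common step of the $j$th access, and keep only the hidden agents with this step. Let $M$ be their number.

(c) Advance the exposed agents through step $\tau_j$. Before each of their reads, delete the at most $t$ agents that taint the cell. If the number of these reads in this phase is about to exceed $M/(2t)$, *stop early*: keep $\lfloor M/(2t^2)\rfloor$ hidden agents and end the construction. The deletions for reads remove at most $M/2$ agents, so enough remain.

(d) If $\tau_j$ is a read step, join each hidden agent to the other agents that taint the cell of its $j$th access. This graph has average degree at most $2t$. By Turán's theorem it has an independent set containing at least a $1/(2t+1)$ fraction of the hidden agents. Keep that set.

(e) If $\tau_j$ is a write step, group the hidden agents by the cell of their $j$th access. Keep the groups with size in $[\mu,2\mu)$, for the power of two $\mu$ that retains the most agents. If $\mu\ge\sqrt g$, expose the smallest agent of each group, which masks the other writes. Otherwise keep one uniformly random agent of each group, independently, and set $\mu_j=\mu$.

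These operations establish the invariants for phase $j$. A newly exposed agent may make further writes in step $\tau_j$, but no read of the partial run comes after them. When the construction ends, we output $S=X\cup U$.

*Size.* We show by induction that $g\ge K^2$ throughout. Given this at the start of a phase, (a) and (b) shrink $U$ by a factor of at most $2D$. An early stop loses a further factor of at most $4t^2$. Otherwise (c) loses a factor of at most 2, and then either (d) loses at most $2t+1$ or (e) loses at most $2(\log n+1)\mu_j$. By (4.1), the new hidden set $U'$ satisfies
$$|U'|\ge\frac{|U|}{K\mu_j}.\tag{4.2}$$

If agents are exposed, there are at most $|U|/\sqrt g$ of them and $\mu_j=1$. Otherwise $X$ is unchanged and $\mu_j\le\sqrt g$. In both cases the new ratio satisfies $g'\ge\sqrt g/(2K)$, that is, $4K^2g'\ge\sqrt{4K^2g}$. After at most $t$ phases,
$$4K^2g\ge(n/2)^{2^{-t}}\ge4K^4,$$
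which completes the induction. In particular, the final sets satisfy $|U|\ge(|X|+1)\log n$.

*Cost.* Let $\tau$ be the last step selected. The full run on $S$ agrees with the constructed run before step $\tau$, and this determines the accesses in step $\tau$. If all $t$ phases were completed, each hidden agent makes at least $t$ accesses. After an early stop, the exposed agents make more than $M/(2t)\ge t|U|$ reads. Either way, $\mathrm{cost}(S)\ge t|U|\ge t|S|/2$.

*Probability.* Fix $S_0$ of size $s$. If $S=S_0$, the final hidden set is one of at most $2^s$ sets $U_0\subseteq S_0$, and its size is $u\ge s-s/\log n$. There are at most $K^t$ sequences $(\mu_1,\dots,\mu_t)$, where phases not reached have $\mu_j=1$. By (4.2), only sequences with $\prod_j\mu_j\ge|V|/(K^ts)$ can lead to $S_0$.

Given the past, all of $U_0$ survives a random selection with parameter $\mu_j$ with probability at most $\mu_j^{-u}$. A fixed $U_0$ and a fixed sequence thus occur together with probability at most
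$$\Big(\frac{K^ts}{|V|}\Big)^u\le K^{ts}\,n^{s/\log n}\Big(\frac{s}{|V|}\Big)^s\le K^{ts}(2e)^s\Big/\binom{|V|}{s}.$$
Summing over the at most $2^sK^t$ choices proves the lemma. ∎

### 4.3 From costly groups to a hard input

*Proof of Theorem 4.1.* Define a distribution $\nu$ on inputs as follows. For $x=1,2,\dots$, let $V$ be the set of indices that have no key yet. As long as $|V|\ge n/2$, choose $s$ uniformly from $\{1,\dots,|V|\}$ and give key $x$ to a uniform $s$-element subset of $V$. Give key $n$ to the indices left at the end. The resulting input determines all the chosen sets.

Fix the random string. Define $\nu'$ in the same way, but choose each set by Lemma 4.1. The chosen sets cover more than $n/2$ indices, so every input in the support of $\nu'$ has cost at least $tn/4=kn$.

A set of size $s$ produced by the lemma has $n\le2^s$. It is therefore at most $nK^{3ts}\le K^{4ts}$ times as likely under the lemma as under the uniform choice. Multiplying over the keys gives $\nu'(I)\le K^{4tn}\nu(I)$ for every input $I$. It follows that
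$$\Pr_{I\sim\nu}[\mathrm{cost}\ge kn]\ge K^{-4tn}=D^{-64kn}.$$
This holds for every random string, and $\nu$ does not depend on the string. Averaging over the string gives one input with the claimed probability. ∎
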